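\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\G{\mathcal{G}}
\def\V{\mathcal{V}}
\def\E{\mathcal{E}}
\def\Ball{\mathcal{B}}

\begin{document}

\title{Growth of Adaptive Coupling Weights with the Network Size for
Multi-Agent Systems with Semistable Linear Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how large the coupling weights of the edge-based adaptive
consensus protocol become in a network of $N$ agents with bounded initial
states and weights. The agents are linear, with one integrator per input and
otherwise stable modes, and the gains are computed from a Lyapunov matrix of
the free agent. On every connected graph with linear volume growth, such as a
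line or a ring, the worst-case largest weight is of exact order
$(\ln N)^{1/3}$, whereas the usual Lyapunov argument gives $\sqrt N$. No family
of bounded-degree planar graphs has a smaller order, and the order $\sqrt N$
is attained on trees of degree three. As an extension, the weights are shown
to be a Lipschitz function of the initial states with a graph-independent
constant. For independent, identically distributed Gaussian initial states and
equal initial weights, this gives a high-probability bound of order
$\sqrt{\ln N}$ on vertex-transitive graphs.
\end{abstract}

\section{Introduction}

Consensus protocols steer a group of agents to a common trajectory by means of
information exchanged between neighbors \cite{olfati}. For agents with general
linear dynamics, static designs choose the coupling weight from the smallest
nonzero Laplacian eigenvalue $\lambda_2$ \cite{static}, which no single agent
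knows. Li, Ren, Liu and Fu \cite{source} remove this requirement by letting the
weight of each edge integrate the squared disagreement across that edge,
building on the synchronization strategy of \cite{delellis}. Output feedback is
treated in \cite{dynamic}, and directed graphs in \cite{directed}. Related
adaptive laws are analyzed in \cite{shafi,sun}. In these works the weights are
shown to converge to finite values.

This paper asks how large those values are. The weights are feedback gains, so
a protocol that needs no global information may still be unusable in a large
network if it drives one of them too high. Limits imposed by the network size
are known for fixed gains \cite{tegling}. For the adaptive weights, the only
estimate known to us is the one implicit in the Lyapunov function of
\cite{source}. It controls the sum of the squared weights, and for the agents
considered here it allows a single weight to be of order $\sqrt N$. It cannot
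tell whether the adaptation is shared among the edges or concentrates on a few
of them.

We answer the question for linear agents with one integrator per input and
otherwise stable modes, under the choice of gains in Assumption~\ref{as} and
with bounded initial states and weights. If balls of radius $r$ in the graph
contain $O(r)$ agents, then every weight is $O((\ln N)^{1/3})$, and the control
inputs are $O(t^{-1/2})$ uniformly in $N$. Conversely, on any connected graph
of bounded degree with small $\lambda_2$, some initial state drives a weight to
order at least $(\ln(1/\lambda_2))^{1/3}$. Thus the weights cannot be bounded
independently of the network size unless the graphs are expanders. On graphs
with linear growth the upper and lower bounds have the same order. The
restriction on the growth matters: two square grids joined by one link force a
weight of order at least $N^{1/3}$, and two binary trees joined by one link
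force $\sqrt N$.

Two classical ideas enter the proofs. First, the coupling terms of the protocol
form a saddle-point flow, and hence a monotone system in the sense of
\cite{rockafellar}. A continuum counterpart for single integrators is the
diffusion equation with memory studied in \cite{gdk}. Second, time derivatives
can be estimated by differentiating with respect to a scaling parameter, as in
\cite{benilan}. The main step here is a local version of that estimate which
needs no prior bound on the largest weight.

The paper is arranged as follows. Section II derives the upper bound, and
Section III the lower bounds. Section IV extends the analysis to random initial
states and nonlinear agents. Section V gives examples, and Section VI
concludes.

The notation is as follows. The Euclidean norm and the induced matrix norm are
written $\|\cdot\|$, and $|U|$ is the cardinality of a set $U$. For a graph
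$\G=(\V,\E)$ and $U\subset\V$, $\E(U)$ is the set of edges with both ends in
$U$, and $\partial U$ is the set of edges with exactly one end in $U$. An edge
of $\partial U$ is written $(i,j)$ with $i\in U$. Sums over edges count each
edge once, and $j\sim i$ means that $j$ is a neighbor of $i$. The maximum
degree is $\Delta$. The set of nodes within distance $r$ of a node $v$ is
$\Ball(v,r)$.

\section{Upper Bounds on the Coupling Weights for Graphs with Linear Growth}

Consider $N\ge2$ agents
\begin{equation}\label{agent}
\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbf R^n,\quad u_i\in\mathbf R^p,
\end{equation}
on a connected undirected graph $\G$. With unit adaptation gains, the protocol
of \cite{source} is
\begin{equation}\label{prot}
\begin{aligned}
u_i&=-B^TP^{-1}\sum_{j\sim i}c_{ij}(x_i-x_j),\\
\dot c_{ij}&=\|B^TP^{-1}(x_i-x_j)\|^2,\qquad c_{ij}(0)=c_{ji}(0).
\end{aligned}
\end{equation}
For an edge $e=(i,j)$ we also write $c_e$ for $c_{ij}=c_{ji}$.

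\begin{lemma}[{\cite[Theorem 1]{source}}]
If $P>0$ satisfies
\begin{equation}\label{lmi}
AP+PA^T-2BB^T<0,
\end{equation}
then the agents \eqref{agent} reach consensus under \eqref{prot}, and each
$c_e(t)$ has a finite limit $c_e(\infty)$.
\end{lemma}

The following assumption is in force in Sections II and III.

\begin{assumption}\label{as}
The kernel of $A$ has dimension $p$, and $P>0$ satisfies both \eqref{lmi} and
$AP+PA^T\le0$.
\end{assumption}

Such a $P$ exists whenever $(A,B)$ is stabilizable and $A$ is similar to
$\mathrm{diag}(0_{p\times p},A_2)$ with $A_2$ Hurwitz. In those coordinates the
first $p$ rows of $B$ form a nonsingular matrix, and one can take
$P=\mathrm{diag}(I_p,P_2)$ with $P_2>0$ and $A_2P_2+P_2A_2^T<0$.

The initial conditions are normalized by
\begin{equation}\label{init}
x_i(0)^TP^{-1}x_i(0)\le1,\qquad 0\le c_e(0)\le1.
\end{equation}
Fix any such initial weights. The quantity to be estimated is
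\[
W(\G)=\sup\ \max_{e\in\E}c_e(\infty),
\]
where the supremum is over the initial states satisfying \eqref{init}. Other
bounds in \eqref{init}, or a common adaptation gain different from one, are
reduced to this case by rescaling the states, the weights and time.

Replacing $x_i$, $A$, $B$ by $P^{-1/2}x_i$, $P^{-1/2}AP^{1/2}$, $P^{-1/2}B$, we
may take $P=I$ in all proofs. Put
\[
R=-\tfrac12(A+A^T)\ge0,\qquad y_{ij}=B^T(x_i-x_j),\qquad q_{ij}=c_{ij}y_{ij}.
\]
We call $q_{ij}$ the flow on the edge $(i,j)$. Then
\begin{equation}\label{flow}
u_i=-\sum_{j\sim i}q_{ij},\qquad \dot c_e=\|y_e\|^2,\qquad
\frac{d}{dt}c_e^3=3\|q_e\|^2.
\end{equation}

If $A\xi=0$, then $\xi^TR\xi=0$, so $R\xi=0$ and $A^T\xi=0$. Hence
$\ker A=\ker A^T\subset\ker R$. By \eqref{lmi}, $B^T$ is injective on $\ker R$,
so $\dim\ker R\le p$ and the three kernels coincide. This has two consequences.
First, there is a constant $a\ge0$ with
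\begin{equation}\label{sector}
|z^TAx|\le a\,(z^TRz)^{1/2}(x^TRx)^{1/2}\qquad\forall\,x,z\in\mathbf R^n.
\end{equation}
Second, if the columns of $Z$ form a basis of $\ker A^T$, then $Z^TB$ is
nonsingular, and $\Pi=(Z^TB)^{-1}Z^T$ satisfies
\begin{equation}\label{pi}
u_i=\Pi\dot x_i.
\end{equation}

For every $U\subset\V$, direct differentiation gives
\begin{equation}\label{energy}
\frac{d}{dt}\Big(\sum_{i\in U}\|x_i\|^2+\sum_{e\in\E(U)}c_e^2\Big)
=-2\sum_{i\in U}x_i^TRx_i-2\sum_{(i,j)\in\partial U}x_i^TBq_{ij}.
\end{equation}
Taking $U=\V$ and using $c_e(t)\ge c_e(0)\ge0$, we get
\begin{equation}\label{global}
\sum_{e}\big(c_e(t)-c_e(0)\big)^2\le\sum_i\big(\|x_i(0)\|^2-\|x_i(t)\|^2\big).
\end{equation}
In particular, $W(\G)\le1+\sqrt N$. This is the Lyapunov estimate mentioned in
Section I.

We say that $\G$ has \emph{linear growth with constant} $\beta$ if
\begin{equation}\label{growth}
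|\Ball(v,r)|\le\beta r\qquad\text{for all }v\in\V\text{ and all integers }r\ge1.
\end{equation}
Then $\Delta\le\beta-1$. With $v$ fixed and $\Ball_r=\Ball(v,r)$, it follows that
\begin{equation}\label{count}
|\Ball_r|+|\E(\Ball_r)|\le\beta^2r,\qquad |\E(\Ball_{2r})|\le\beta^2r.
\end{equation}
We shall often use that the $r$ cuts $\partial\Ball_\rho$,
$\rho=r,\dots,2r-1$, are disjoint subsets of $\E(\Ball_{2r})$.

By \eqref{flow}, a bound on the weights follows from a bound on the flows. The
next lemma adapts the familiar fact that an edge of an electrical network
carries no more than the total injected current \cite{lyons}.

\begin{lemma}\label{current}
If $U$ contains both ends of the edge $e$, then at every time
\[
\|q_e\|\le\sum_{i\in U}\|u_i\|+\sum_{e'\in\partial U}\|q_{e'}\|.
\]
\end{lemma}

\begin{IEEEproof}
Let $e=(v,w)$, and assume $y_{vw}\ne0$. Put $\zeta=y_{vw}/\|y_{vw}\|$ and
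$U'=\{i\in U:\zeta^TB^Tx_i\ge\zeta^TB^Tx_v\}$. Then $v\in U'$ and $w\notin U'$.
By \eqref{flow},
\[
-\sum_{i\in U'}\zeta^Tu_i=\sum_{(i,j)\in\partial U'}\zeta^Tq_{ij}.
\]
On the right, the terms with $j\in U$ are nonnegative, and one of them equals
$\|q_e\|$. The other terms belong to $\partial U$.
\end{IEEEproof}

To use this lemma we need the decay of $\dot x_i$ on a ball. Define
\begin{equation}\label{hats}
\begin{aligned}
\hat x_i&=x_i+t\dot x_i,&\qquad \hat y_{ij}&=B^T(\hat x_i-\hat x_j),\\
\hat c_{ij}&=c_{ij}+t\|y_{ij}\|^2,&\qquad
\hat q_{ij}&=c_{ij}\hat y_{ij}+\hat c_{ij}y_{ij}=2q_{ij}+t\dot q_{ij}.
\end{aligned}
\end{equation}
These variables satisfy
\begin{equation}\label{hatdyn}
\dot{\hat x}_i=A\hat x_i+Ax_i-B\sum_{j\sim i}\hat q_{ij},\qquad
\dot{\hat c}_e=2y_e^T\hat y_e.
\end{equation}
With $\omega=1+a^2/4$, consider the local energy
\begin{equation}\label{H}
\begin{aligned}
H_U(t)&=\sum_{i\in U}\big(\|\hat x_i\|^2+\omega\|x_i\|^2\big)+\sum_{e\in\E(U)}H_e(t),\\
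H_e(t)&=\tfrac12\hat c_e^2+\omega c_e^2+2\int_0^tc_e\|\hat y_e\|^2\,ds.
\end{aligned}
\end{equation}
All terms are nonnegative, so $H_U$ increases with $U$.

\begin{lemma}\label{local}
Suppose that \eqref{init} and \eqref{growth} hold, and let
$\Lambda=(1+\omega)\beta^2$. Then $H_\V(t)\le\Lambda N$ for all $t\ge0$.
Moreover, there is $k_0\ge1$, depending only on $A,B,P,\beta$, such that
\[
H_{\Ball(v,r)}(t)\le4\Lambda r
\]
for every node $v$, every integer $r\ge1$, and every $t\le(r/k_0)^2$.
\end{lemma}

\begin{IEEEproof}
By \eqref{hatdyn}, an edge inside $U$ contributes
$-2\hat y_e^T\hat q_e+2\hat c_ey_e^T\hat y_e=-2c_e\|\hat y_e\|^2$ to the
derivative of $\sum_U\|\hat x_i\|^2+\frac12\sum_{\E(U)}\hat c_e^2$. The terms
containing $A$ satisfy, by \eqref{sector},
\[
2\hat x_i^TA\hat x_i+2\hat x_i^TAx_i\le\tfrac{a^2}{2}\,x_i^TRx_i\le2\omega\,x_i^TRx_i.
\]
Adding $\omega$ times \eqref{energy}, we obtain
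\begin{equation}\label{Hdot}
\dot H_U\le2\|B\|\sum_{(i,j)\in\partial U}
\big(\|\hat x_i\|\|\hat q_{ij}\|+\omega\|x_i\|\|q_{ij}\|\big).
\end{equation}
By \eqref{init} and \eqref{count}, $H_{\Ball_r}(0)\le\Lambda r$. Since
$\Ball_N=\V$ and $\partial\V$ is empty, the first assertion follows.

Next we estimate the flows on an edge with $c_e(T)\le K$. From \eqref{hatdyn},
\[
\frac{d}{dt}(c_e\hat c_e^2)=\hat c_e^2\|y_e\|^2+4c_e\hat c_ey_e^T\hat y_e
\ge\tfrac12\hat c_e^2\|y_e\|^2-8c_e^2\|\hat y_e\|^2.
\]
Because $c_e$ is nondecreasing, integration yields
\[
\int_0^T\hat c_e^2\|y_e\|^2dt\le2K\hat c_e(T)^2+16K\int_0^Tc_e\|\hat y_e\|^2dt.
\]
Also, $\|\hat q_e\|^2\le2c_e^2\|\hat y_e\|^2+2\hat c_e^2\|y_e\|^2$, and
$\int_0^T\|q_e\|^2dt\le Kc_e(T)^2$ by \eqref{flow}. Therefore,
\begin{equation}\label{good}
\int_0^T\big(\|\hat q_e\|^2+\omega\|q_e\|^2\big)dt\le17K\,H_e(T)
\qquad\text{whenever }c_e(T)\le K.
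\end{equation}

Set $K=\sqrt{20\Lambda}$ and $k_0=\max\{1,16\|B\|\sqrt{17K\beta}\}$. Fix $v$ and
an integer $r_0\ge1$, and let
\[
m(T)=\max_{r\ge r_0}\ \max_{0\le t\le T}\frac{H_{\Ball_r}(t)}{r}.
\]
The balls stop growing at $r=N$, so only finitely many radii matter. Hence $m$
is continuous, and $m(0)\le\Lambda$. It suffices to prove that, for
$T\le(r_0/k_0)^2$, the bound $m(T)\le5\Lambda$ implies $m(T)\le4\Lambda$.

Suppose that $m(T)\le5\Lambda$, and take $r\ge r_0$. Then
$\sum_{\E(\Ball_{2r})}c_e(T)^2\le10\Lambda r$, so at most $r/2$ edges of
$\E(\Ball_{2r})$ have $c_e(T)>K$. Consequently, at least $r/2$ of the cuts
$\partial\Ball_\rho$, $r\le\rho<2r$, contain no such edge. For each of them,
integrate \eqref{Hdot} with $U=\Ball_\rho$, and use
$H_{\Ball_r}\le H_{\Ball_\rho}$ and $H_{\Ball_\rho}(0)\le2\Lambda r$. Now average
over these cuts. They are disjoint and each node meets at most $\beta$ edges,
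so the Cauchy--Schwarz inequality and \eqref{good} give, for $t\le T$,
\[
H_{\Ball_r}(t)\le2\Lambda r+\frac{4\|B\|}{r}
\big(\beta T\cdot2r\,m(T)\big)^{1/2}\big(17K\cdot2r\,m(T)\big)^{1/2}.
\]
Dividing by $r$ and maximizing over $r$ and $t$, we get
\[
m(T)\le2\Lambda+\frac{8\|B\|\sqrt{17K\beta T}}{r_0}\,m(T)\le2\Lambda+\tfrac12m(T).
\]
Thus $m(T)\le4\Lambda$, as required.
\end{IEEEproof}

\begin{theorem}\label{upper}
Suppose that Assumption~\ref{as} holds and that $\G$ is connected and has
linear growth with constant $\beta$. There is a constant $k$, depending only on
$A,B,P,\beta$, such that every solution of \eqref{agent} and \eqref{prot}
satisfying \eqref{init} obeys
\[
\|u_i(t)\|\le\frac{k}{\sqrt{1+t}},\qquad
c_e(t)\le k\big(\ln\min\{N,2+t\}\big)^{1/3}
\]
for all $i$, $e$ and $t\ge0$. In particular, $W(\G)\le k(\ln N)^{1/3}$.
\end{theorem}

\begin{IEEEproof}
All implied constants below depend only on $A,B,P,\beta$. Fix an edge $e$, and
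center the balls at one of its ends. For $t\le1$, Lemma~\ref{local} with
$r=\lceil k_0\rceil$ bounds $c_e$ and the states at both ends. Hence
$\|q_e(t)\|=O(1)$.

For $t\ge1$, let $r=\lceil k_0\sqrt t\,\rceil$. Applying Lemma~\ref{current} to
$U=\Ball_\rho$ and averaging over $r\le\rho<2r$ gives
\begin{equation}\label{avg}
\|q_e\|\le\sum_{i\in\Ball_{2r}}\|u_i\|+\frac1r\sum_{e'\in\E(\Ball_{2r})}\|q_{e'}\|.
\end{equation}
By \eqref{pi} and \eqref{hats},
\[
t\|u_i\|\le\|\Pi\|\big(\|\hat x_i\|+\|x_i\|\big),\qquad
\sqrt t\,\|q_{e'}\|\le\hat c_{e'}^{\,3/2}\le1+\hat c_{e'}^{\,2}.
\]
Lemma~\ref{local} gives $H_{\Ball_{2r}}(t)\le8\Lambda r$. In view of
\eqref{count}, the first term in \eqref{avg} is $O(r/t)$ and the second is
$O(t^{-1/2})$. Therefore $\|q_e(t)\|=O((1+t)^{-1/2})$ for all $t\ge0$, and the
bound on $u_i$ follows from $\Delta<\beta$.

Finally, apply Lemma~\ref{current} with $U=\V$. Since $H_\V\le\Lambda N$, this
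gives $\|q_e(t)\|=O(N/t)$. Use the first estimate of $q_e$ up to time $N^2$ and
the second afterwards. By \eqref{flow},
\[
c_e(t)^3=c_e(0)^3+3\int_0^t\|q_e\|^2ds=O\big(1+\ln(1+\min\{t,N^2\})\big),
\]
which completes the proof.
\end{IEEEproof}

\begin{remark}
The exponent $1/3$ has a simple explanation. Each doubling of time, up to about
$N^2$, adds at most a constant to $\int\|q_e\|^2dt$. This integral measures the
increase of $c_e^3$, because an edge with a larger weight carries the same flow
with a smaller disagreement. For single integrators,
$\sum_{j\sim i}(c_{ij}(\infty)^2-c_{ij}(0)^2)
=2\int_0^\infty\sum_{j\sim i}c_{ij}\|y_{ij}\|^2dt$ has the form of a squared
Littlewood--Paley function \cite{stein}. Unlike in the classical theory, the
diffusion here depends on the initial data.
\end{remark}

\begin{remark}
Some restriction on $A$ is natural if the weights are to be small. For scalar
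agents $\dot x_i=\alpha x_i+u_i$ with $\alpha>0$ and $P=1$, even constant
nonnegative weights yield consensus from all initial states only if the largest
of them exceeds $\alpha/\lambda_2$. On a line this is of order $N^2$.
\end{remark}

\section{Lower Bounds on the Coupling Weights for General Graphs}

In this section, $\G$ is any connected graph. We place the agents of a set $S$
at one equilibrium and all other agents at another, and estimate the flow that
must cross $\partial S$.

Take a unit vector $\xi\in\ker A$ and a nonempty set $S\ne\V$. Let $x_i(0)=\xi$
for $i\in S$ and $x_i(0)=0$ otherwise. Put $b=|\partial S|$ and
\[
\Psi(T)=\int_0^T\sum_{e\in\partial S}\|q_e\|\,dt.
\]
By \eqref{flow} and the Cauchy--Schwarz inequality,
\begin{equation}\label{psi}
\int_0^\infty\dot\Psi^2dt\le\tfrac13b^2W(\G)^3.
\end{equation}

\begin{lemma}\label{test}
There is $k_1>0$, depending only on $A,B,P$, such that for every $T>0$ some
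function $\varphi:\V\to\mathbf R$ satisfies
\[
\sum_i\big(\varphi_i-\mathbf 1_S(i)\big)^2\le k_1\Psi(T),\qquad
\sum_{(i,j)\in\E}(\varphi_i-\varphi_j)^4\le\frac{k_1\Psi(T)}{T^2},
\]
where $\mathbf 1_S$ is the indicator function of $S$.
\end{lemma}

\begin{IEEEproof}
Let $\eta=B^T\xi$, which is nonzero because $B^T$ is injective on $\ker A$.
Since $\xi^TA=0$,
\[
\frac{d}{dt}\sum_ix_i(0)^Tx_i(t)=-\sum_{(i,j)\in\partial S}\eta^Tq_{ij}
\ge-\|\eta\|\dot\Psi.
\]
Together with \eqref{global}, this gives
\begin{equation}\label{move}
\begin{aligned}
&\sum_i\|x_i(t)-x_i(0)\|^2+\sum_e\big(c_e(t)-c_e(0)\big)^2\\
&\qquad\le2\sum_ix_i(0)^T\big(x_i(0)-x_i(t)\big)\le2\|\eta\|\Psi(t).
\end{aligned}
\end{equation}
Define $\varphi_i=\frac{1}{T\|\eta\|^2}\int_0^T\eta^TB^Tx_i(t)\,dt$. Then
\[
\big(\varphi_i-\mathbf 1_S(i)\big)^2\le\frac{\|B\|^2}{T\|\eta\|^2}
\int_0^T\|x_i(t)-x_i(0)\|^2dt,\qquad
(\varphi_i-\varphi_j)^2\le\frac{c_{ij}(T)-c_{ij}(0)}{T\|\eta\|^2}.
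\]
Both assertions follow from \eqref{move}, since $\Psi$ is nondecreasing.
\end{IEEEproof}

Let $h=\min_{0<|S|\le N/2}|\partial S|/|S|$ be the isoperimetric number of $\G$.

\begin{theorem}\label{lower}
Under Assumption~\ref{as}, there is $k>0$, depending only on $A,B,P$, such that
every connected graph satisfies
\[
W(\G)^3\ge\frac{k}{\Delta^2}\ln\frac{\Delta}{2h}.
\]
\end{theorem}

\begin{IEEEproof}
We may assume $h<\Delta/2$. Choose $S$ attaining $h$, so that $b=h|S|$. For
$T>0$, put $z=k_1\Psi(T)/b$. We claim that
\begin{equation}\label{claim}
z\ge\frac{\sqrt T}{64\Delta}\qquad\text{for }16\le T\le(2\Delta/h)^2.
\end{equation}
This is immediate if $z>1/(32h)$, so suppose that $z\le1/(32h)$. Let $\varphi$
be given by Lemma~\ref{test}, and let
$M=\{i:|\varphi_i-\mathbf 1_S(i)|\ge1/4\}$. Then $|M|\le16bz\le|S|/2$.

For $1/4<s<3/4$, the set $U_s=\{i:\varphi_i>s\}$ differs from $S$ only within
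$M$. Thus $U_s$ and its complement both have at least $|S|/2$ nodes, which
gives $|\partial U_s|\ge b/2$. Moreover, $\partial U_s$ lies in the set $\E'$ of
edges that belong to $\partial S$ or meet $M$, and $|\E'|\le b(1+16\Delta z)$.
By H\"older's inequality,
\[
\frac b4\le\int_{1/4}^{3/4}|\partial U_s|\,ds
\le\sum_{(i,j)\in\E'}|\varphi_i-\varphi_j|
\le|\E'|^{3/4}\Big(\frac{bz}{T^2}\Big)^{1/4}.
\]
Hence $T^2\le256z(1+16\Delta z)^3\le16(1+16\Delta z)^4$. It follows that
$16\Delta z\ge\sqrt T/2-1\ge\sqrt T/4$, which proves \eqref{claim}.

Hardy's inequality \cite{hardy} states that
$\int_0^\infty(\Psi(T)/T)^2dT\le4\int_0^\infty\dot\Psi^2dt$. Substituting
\eqref{claim} and \eqref{psi}, we obtain
\[
\frac{2b^2}{(64k_1\Delta)^2}\ln\frac{\Delta}{2h}\le\frac43b^2W(\G)^3.
\]
This completes the proof.
\end{IEEEproof}

\begin{corollary}\label{sharp}
Under Assumption~\ref{as}, for every $\beta$ there are positive constants
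$k',k'',N_0$, depending only on $A,B,P,\beta$, such that
\[
k'(\ln N)^{1/3}\le W(\G)\le k''(\ln N)^{1/3}
\]
for every connected graph with $N\ge N_0$ nodes and linear growth with
constant $\beta$.
\end{corollary}

\begin{IEEEproof}
The upper bound is Theorem~\ref{upper}. For $N\ge4\beta$, let
$r=\lfloor N/(4\beta)\rfloor$. Then $|\Ball_{2r}|\le N/2$, and connectedness
gives $|\Ball_\rho|>r$ for $r\le\rho<2r$. By \eqref{count}, one of the cuts
$\partial\Ball_\rho$ has at most $\beta^2$ edges. Thus
$h\le\beta^2/r\le8\beta^3/N$, and Theorem~\ref{lower} applies.
\end{IEEEproof}

\begin{remark}
For $N\ge4$, the inequality $h\le\sqrt{2\Delta\lambda_2}$ \cite{mohar} turns
Theorem~\ref{lower} into
\[
W(\G)^3\ge\frac{k}{2\Delta^2}\ln\frac{\Delta}{8\lambda_2}.
\]
So $\lambda_2$, although absent from the design, still limits how small the
weights can be. This holds even for single integrators, for which any constant
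positive weights would give consensus. Planar graphs satisfy
$\lambda_2\le8\Delta/N$ \cite{spielman}. Hence the order in
Corollary~\ref{sharp} is the smallest possible among planar graphs of bounded
degree.
\end{remark}

Much larger weights arise when two well-connected groups communicate through a
small cut. By a \emph{unit flow} from $S$ to its complement we mean numbers
$\theta_{ij}=-\theta_{ji}$ on the edges such that $\sum_{j\sim i}\theta_{ij}$
equals $1/|S|$ for $i\in S$ and $-1/(N-|S|)$ for $i\notin S$.

\begin{theorem}\label{neck}
Under Assumption~\ref{as}, there is $k>0$, depending only on $A,B,P$, with the
following property. If $\G$ is connected, $0<|S|\le N/2$, and $\theta$ is a unit
flow from $S$ to its complement, then
\[
W(\G)\ge\frac{k\sqrt{|S|}}{(|\partial S|\,\Theta)^{2/3}},\qquad
\Theta=\Big(\sum_e|\theta_e|^{4/3}\Big)^{3/4}.
\]
\end{theorem}

\begin{IEEEproof}
Let $T=2\sqrt{|S|}\,\Theta^2$, and suppose that $k_1\Psi(T)\le|S|/8$. Take
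$\varphi$ from Lemma~\ref{test}. Its mean over $S$ exceeds its mean over the
complement by at least $1-\sqrt{2/|S|}\sqrt{k_1\Psi(T)}\ge1/2$. This difference
of means equals $\sum_{(i,j)\in\E}\theta_{ij}(\varphi_i-\varphi_j)$. H\"older's
inequality therefore gives
\[
\frac1{16}\le\Theta^4\,\frac{k_1\Psi(T)}{T^2}\le\frac1{32},
\]
a contradiction. Hence $\Psi(T)>|S|/(8k_1)$. By \eqref{psi},
$\Psi(T)^2\le Tb^2W(\G)^3/3$, and the result follows.
\end{IEEEproof}

\section{Extensions}

The preceding sections concern the worst initial state. We now turn to the
dependence of the weights on the initial state, and to random initial states.
Assumption~\ref{as} is not needed here. Consider the agents
\begin{equation}\label{nl}
\dot x_i=Ax_i+D_1f(x_i)+Bu_i,
\end{equation}
where $f$ is globally Lipschitz, and suppose that $P>0$ satisfies
\begin{equation}\label{nonexp}
(x-z)^TP^{-1}\big[A(x-z)+D_1(f(x)-f(z))\big]\le0\qquad\forall\,x,z\in\mathbf R^n.
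\end{equation}
With $f=0$, such a $P$ exists for every neutrally stable linear agent.

\begin{theorem}\label{random}
Consider \eqref{nl} under \eqref{prot}, with \eqref{nonexp} and with fixed
nonnegative initial weights. On every connected graph the weights converge, and
any two solutions $(x,c)$ and $(x',c')$ satisfy, for $0\le t\le\infty$,
\begin{equation}\label{lip}
\sum_e\big(c_e(t)-c'_e(t)\big)^2\le2\sum_i\big\|P^{-1/2}(x_i(0)-x'_i(0))\big\|^2.
\end{equation}
Suppose in addition that $\G$ is vertex-transitive, that all initial weights
equal $c_0$, and that the $x_i(0)$ are independent Gaussian vectors with mean
zero and covariance $P$. Then, with probability at least $1-1/N$,
\[
\max_ec_e(\infty)\le c_0+2\sqrt n+\sqrt{12\ln N}.
\]
\end{theorem}

\begin{IEEEproof}
Take $P=I$ as before. On each edge,
\[
2(q_e-q'_e)^T(y_e-y'_e)=(c_e+c'_e)\|y_e-y'_e\|^2+(c_e-c'_e)(\dot c_e-\dot c'_e).
\]
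Together with \eqref{nonexp}, this yields
\[
\frac{d}{dt}\Big(\sum_i\|x_i-x'_i\|^2+\frac12\sum_e(c_e-c'_e)^2\Big)
\le-\sum_e(c_e+c'_e)\|y_e-y'_e\|^2\le0.
\]
The solution with all $x'_i(0)=0$ exists for all time, and its weights are
constant because its agents remain equal. Comparison with it shows that every
solution is global and satisfies
\begin{equation}\label{total}
\sum_e\big(c_e(t)-c_e(0)\big)^2\le2\sum_i\|x_i(0)\|^2.
\end{equation}
The weights are nondecreasing, so they converge, and \eqref{lip} follows.

In the vertex-transitive case, the expectation of
$\sum_{j\sim i}(c_{ij}(\infty)-c_0)^2$ does not depend on $i$. By
\eqref{total}, it is at most $4n$. Thus
$\mathbf E\,c_e(\infty)\le c_0+2\sqrt n$ for every edge. An $L$-Lipschitz
function of a standard Gaussian vector exceeds its mean by $s$ with probability
at most $\exp(-s^2/(2L^2))$ \cite[Theorem 5.6]{blm}. By \eqref{lip}, this
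applies to $c_e(\infty)$ with $L=\sqrt2$. Taking $s=\sqrt{12\ln N}$ and summing
over at most $N^2$ edges completes the proof.
\end{IEEEproof}

\begin{remark}
The order $\sqrt{\ln N}$ is exact for scalar single integrators ($A=0$,
$B=P=1$, $f=0$) on graphs of bounded degree. Let $w=\max_ec_e(\infty)$ and
$Y(t)=\max_e|y_e(t)|$. Since $|\dot y_e|\le2\Delta wY$, we have
$Y(t)\le Y(0)\exp(2\Delta wt)$. An edge attaining $Y(0)$ therefore keeps
$|y_e|\ge Y(0)/2$ up to time $\ln(3/2)/(2\Delta w)$. It follows that
$w^2\ge Y(0)^2\ln(3/2)/(8\Delta)$. The graph contains at least
$(N-1)/(2\Delta)$ disjoint edges, on which the $y_e(0)$ are independent
Gaussian variables. Hence $Y(0)$ is at least of order $\sqrt{\ln N}$ with
probability tending to one. This does not conflict with Theorem~\ref{upper},
because Gaussian states do not satisfy \eqref{init}.
\end{remark}

\section{Examples}

This section illustrates the bounds by examples that can be checked by hand.

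Single integrators satisfy Assumption~\ref{as} with $A=0$ and $B=P=I$. So does
a vehicle with linear drag, for which
\[
A=\begin{bmatrix}0&1\\0&-1\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\end{bmatrix},\quad
P=\begin{bmatrix}2&-1\\-1&1\end{bmatrix},\quad
AP+PA^T=\begin{bmatrix}-2&2\\2&-2\end{bmatrix}.
\]
The linear part of the manipulator in \cite[Section V]{source} is stabilizable,
has one input, and has characteristic polynomial
$s(s^3+1.25s^2+68.1s+24.375)$, whose cubic factor is Hurwitz. It too admits a
matrix $P$ as in Assumption~\ref{as}. Let any of these agents be placed on the
following graphs.

\emph{Lines and rings.} Suppose that each agent communicates with the $\ell$
nearest agents on each side, where $\ell$ is fixed. Then \eqref{growth} holds
with $\beta=2\ell+1$, and $W(\G)$ is of exact order $(\ln N)^{1/3}$ by
Corollary~\ref{sharp}.

\emph{Two grids.} Join two $L\times L$ grids by one edge between corners, and
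let $S$ be one grid. In each grid, route an amount $L^{-2}$ between the linked
corner and each node, along a monotone lattice path that stays within a bounded
distance of the straight segment. An edge at distance $\rho\ge1$ from that
corner lies on $O(L^2/\rho)$ of the paths, so it carries $O(1/\rho)$. There are
$O(\rho)$ such edges. Hence $\sum_e|\theta_e|^{4/3}=O(L^{2/3})$ and
$\Theta=O(\sqrt L)$. By Theorem~\ref{neck}, $W(\G)$ is at least of order
$L^{2/3}$, that is, $N^{1/3}$. Thus Theorem~\ref{upper} does not extend to
graphs with quadratic growth.

\emph{Two trees.} Join the roots of two complete binary trees of equal depth,
and let $S$ be one tree. The unit flow is at most $2^{-\rho}$ on each of the
$2^\rho$ edges at depth $\rho$ of either tree. Hence
$\sum_e|\theta_e|^{4/3}\le1+2\sum_{\rho\ge1}2^{-\rho/3}<9$. By
Theorem~\ref{neck} and \eqref{global}, $W(\G)$ is of exact order $\sqrt N$.

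The line and the last graph are both trees of degree at most three. They attain
the smallest and the largest order of $W(\G)$ among planar graphs of bounded
degree.

\section{Conclusion}

The size of the adaptive coupling weights has been studied for linear agents
satisfying Assumption~\ref{as}. For bounded initial states and weights, the
worst-case largest weight has order $(\ln N)^{1/3}$ on every connected graph
with linear growth, while a single bottleneck can raise it to $\sqrt N$. A
graph-independent Lipschitz estimate has also been derived, together with a
bound for Gaussian initial states on vertex-transitive graphs. The exact
worst-case order on a single square grid and on expanders remains open, as does
the Gaussian bound on graphs without symmetry.

\end{document}
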